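# When Model-Based Agglomerative Clustering Separates Intersecting Lines and Flats

Claude

*Autonomous unpublished manuscript*

## Abstract

Line-link is the agglomerative algorithm that greedily maximizes the likelihood of a mixture of noisy lines. It was proposed for clusters that cross, and we study when it recovers them. We consider $n$ points drawn from a fixed collection of flats of equal dimension, with bounded, compactly supported densities and gaussian noise of scale $\sigma$. The flats may intersect in any way. First, we prove a general recovery criterion for least-squares linkages. It implies that line-link and its analogue for flats, with initial ties broken nearest-first, have vanishing error when $n\to\infty$ and $n\sigma\log^2 n\to0$. Second, for lines in the plane, with two of the densities bounded below on segments, this condition is sharp up to the logarithms. For small $\sigma$, the expected error stays above a positive constant whenever $n\sigma$ does, so additional data can destroy a correct clustering. Third, a variant that caps the residuals and starts from a grid, with parameters set from $\sigma$ and $n$, has vanishing error whenever $\sigma\to0$ and $n\to\infty$.

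## 1. Introduction

Kamvar, Klein and Manning (2002) interpreted the classical agglomerative methods as greedy likelihood maximizers, and turned this into a design principle: write down a model of the clusters, and let its likelihood define the merge cost. Their most distinctive example is *line-link*, which in their experiments separated crossing lines that defeated all four classical methods. Related agglomerative criteria have been used for point patterns (Murtagh & Raftery, 1984), subspace segmentation (Ma et al., 2007), and plane extraction (Feng et al., 2014).

Experiments leave open whether the principle is sound. A merge cannot be undone, and a small cluster carries little information about its model. Existing guarantees for Ward's method (Großwendt et al., 2019) and single-link (Even et al., 2024) assume well-separated centers, which crossing clusters need not have. Guarantees for intersecting components concern other algorithms, such as sparse regression (Soltanolkotabi & Candès, 2012) and spectral clustering (Arias-Castro et al., 2017). The closest setting is that of Alaluusua et al. (2025). They find the information-theoretic thresholds for intersecting lines in the plane, and match them up to polylogarithmic factors with a hypergraph spectral method. We know of no previous recovery theorem for line-link, or for its analogue for intersecting flats.

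Here we prove such a theorem, for a fixed number of flats in fixed dimension, with the initial ties broken nearest-first. For lines in the plane we also locate the noise level at which recovery ends. Up to logarithms it is $1/n$, the spacing between neighboring points, although exact likelihood maximization tolerates any noise level that tends to zero.

In section 2, we define the algorithms and the data model. In section 3, we prove a deterministic recovery criterion, apply it to flats and to regression curves, and prove the matching failure result for planar line-link. In section 4, we give two modifications whose accuracy does not deteriorate as the sample grows.

## 2. Model-Based Clustering with Squared Residuals

Let $r_i(\theta)\ge0$ be the residual of point $i$ under the parameter $\theta\in\Theta$. For disjoint clusters $A$ and $B$, put

$$f(A)=\min_{\theta}\sum_{i\in A}r_i(\theta)^2,\qquad D(A,B)=f(A\cup B)-f(A)-f(B)\ge0 .$$

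With gaussian errors of common variance, the classification log-likelihood of a partition is a decreasing affine function of $\sum_A f(A)$. The greedy algorithm starts from singletons and always merges a pair of least cost $D$.

*Flat-link* is the case in which $\theta$ is an $m$-dimensional affine subspace (a flat) of $\mathbb R^d$, where $1\le m<d$, and $r_i(\theta)=\operatorname{dist}(x_i,\theta)$. Line-link is the case $m=1$.

Any $m+1$ points lie on a flat, so the first merges all cost zero and a tie-breaking rule is needed. The *nearest-first* rule repeatedly merges the $m+1$ remaining singletons of smallest diameter into one *group*. The at most $m$ singletons left over also count as groups. Later ties are broken arbitrarily.

Our data model is the *flat mixture*. Fix $K\ge2$ distinct $m$-flats $F_1,\dots,F_K$ and positive mixing weights. Independently for each $i$, draw a label $z_i$, then draw $y_i$ from a fixed bounded, compactly supported density on $F_{z_i}$, and set

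$$x_i=y_i+\sigma\zeta_i,\qquad \zeta_i\sim N(0,I_d),\quad\sigma>0 .$$

Only $n$ and $\sigma$ vary. The *error* of an algorithm is the fraction of points misclassified by its $K$-cluster partition, under the best matching of clusters to labels. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $n$ or $\sigma$.

| **Method** | **Regime** ($n\to\infty$) | **Expected error** |
|---|---|---|
| Flat-link, nearest-first | $n\sigma\log^2n\to0$ | Tends to $0$ (theorem 2) |
| Planar line-link, nearest-first | $\kappa/n\le\sigma\le\sigma_0$ | Bounded below (theorem 4) |
| Capped flat-link from a grid | $\sigma\to0$ | Tends to $0$ (theorem 6) |

Figure 1: Results for flat mixtures. The second row requires two of the densities to be bounded below on segments.

## 3. Recovery and Failure of Greedy Merging

A distant point can tilt the fit of a short cluster at almost no cost, and then make every correct merge of that cluster expensive. A small total cost is therefore not enough to guarantee good future merges. Our proof uses the greedy history of each cluster to show that its misplaced points lie close to its own component. Such points are scarce, so few clusters can be spoiled at each size.

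Comparing a greedy merge with an available merge inside one true cluster is a familiar device (Acharya et al., 2016; Großwendt et al., 2019). We use it in lemma 1, and combine it with this counting argument.

### 3.1. A General Recovery Criterion

This subsection is deterministic. Let $(\Theta,\delta)$ be a metric space. Suppose that each $r_i$ is 1-Lipschitz with minimum zero, and that the minima defining $f$ are attained. There are $n\ge3$ points with labels $z_i$, and true parameters $\theta_1,\dots,\theta_K$. We assume the following for some $\gamma\in(0,1)$, $\alpha\in(0,1]$, $\varepsilon>0$ and $b\ge1$.

**(A1)** Each label has at least $\gamma n$ points, and the true parameters are at mutual distance at least $2\gamma$. Also $r_i(\theta_{z_i})\le\varepsilon$ and $r_i(\theta_j)\le1/\gamma$ for all $i,j$.

**(A2)** For every $j$, every $\theta\ne\theta_j$ and every $t\ge\varepsilon$,
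$$\#\{i:z_i=j,\ r_i(\theta)\le t\}\le b+\frac n\gamma\left(\frac t{\delta(\theta,\theta_j)}\right)^{\alpha}.$$

**(A3)** The run begins with zero-cost merges that divide the points into groups of size at most $1/\gamma$.

A group is *$t$-firm* if its points have a common label $j$, and every $\theta$ with $\delta(\theta,\theta_j)\ge\gamma$ leaves one of them with residual greater than $t$. Let $w(t)$ be the number of groups that are not $t$-firm.

For $H>0$, let $\Pi(H)$ be the partition at the first moment when no merge of cost at most $H$ is available. Every merge made by then costs at most $H$, and $\Pi(H)$ refines $\Pi(H')$ for $H\le H'$. We do not assume that merge costs increase along the run.

**Theorem 1** *Assume (A1)–(A3), and put $\eta=n\varepsilon^\alpha$ and $\beta=\alpha/(2+\alpha)$. There are constants $C,c$, depending only on $K,\gamma,\alpha$, such that the error of the greedy algorithm is at most $C\mathcal E$, where*
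$$\mathcal E=\frac{b\,w(C\varepsilon\sqrt b)}n+(\eta+bn^{-\beta})\log n+\eta^{2\beta}.$$
*If $\mathcal E\le c$, then the best fits of the $K$ largest clusters of $\Pi(5n\varepsilon^2)$ are within $C\varepsilon$ of $\theta_1,\dots,\theta_K$, in some order.*

For a cluster $X$, fix a best fit $\theta_X$. The *label of $X$* is the index $j$ of a true parameter nearest to $\theta_X$. Every other true parameter is at distance at least $\gamma$ from $\theta_X$. Points of $X$ with label $j$ are *native*, and the others are *foreign*. Write $k$ for the number of foreign points, and

$$h=\delta(\theta_X,\theta_j),\qquad e(X)=\sum_{i\in X}r_i(\theta_j)^2-f(X)\ge0 .$$

If $X$ and $Y$ have the same label $j$, fitting $\theta_j$ to their union gives

$$D(X,Y)\le e(X)+e(Y).\qquad(1)$$

In particular, $\Pi(H)$ contains at most one cluster of each label with $e(X)\le H/2$.

**Lemma 1** *If $X\in\Pi(H)$ has $k\ge1$ foreign points and $5|X|\varepsilon^2\le H$, then $f(X)\le3kH$.*

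Proof: Consider the maximal nodes $P$ of the merge tree of $X$ that contain only native points. Then $f(X)$ is the sum of the values $f(P)$ and of the costs of all merges not inside such a node. The values $f(P)$ total at most $|X|\varepsilon^2$. At most $k-1$ merges have foreign points on both sides, and each costs at most $H$.

Every other merge absorbs one of the nodes $P$. Call it *expensive* if it costs more than $4|P|\varepsilon^2$. The inexpensive merges total at most $4|X|\varepsilon^2$.

No interval $(v/2,v]$ contains the costs of two expensive merges. Suppose it did, with the first absorbing $P$ and the second absorbing $P'$. Just before the first, $P$ is a cluster, and so is some subset of $P'$. Merging these two would cost at most $(|P|+|P'|)\varepsilon^2<v/2$, contradicting the greedy choice. Taking $v=H,H/2,\dots$, the expensive merges total at most $2H$. Hence
$$f(X)\le5|X|\varepsilon^2+(k+1)H\le3kH.\qquad\square$$

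**Lemma 2** *There are constants $C_0,c_0$ with the following property. Let $X\in\Pi(H)$ have label $j$ and size $a$, where*
$$5a\varepsilon^2\le H,\qquad a\ge C_0(b+nH^{\alpha/2}).$$
*Put $u=a(a/n)^{2/\alpha}$. Then:*

*(i) $k\le C(b+nH^{\alpha/2})$.*

*(ii) If $k\ge1$, at least $k/2$ foreign points satisfy $r_i(\theta_j)\le C(\sqrt{kH/u}+\sqrt H)$.*

*(iii) If $k\le c_0\sqrt u$, then $e(X)\le H/2$ and $h^2\le CH/u$.*

Proof: By lemma 1, at least half of the foreign points have $r_i(\theta_X)\le3\sqrt H$. Applying (A2) to each foreign label gives (i). For large $C_0$, it follows that $k\le a/2$ and $b\le a/8$.

If $h>0$, choose $t$ so that $(n/\gamma)(t/h)^\alpha=a/8$. If $t\ge\varepsilon$, then (A2) shows that at least $a/4$ native points have $r_i(\theta_X)>t$. If $t<\varepsilon$, then $at^2/4\le a\varepsilon^2$. Since $at^2/4=c_1uh^2$ for a constant $c_1$, in every case

$$\sum_{i\text{ native}}r_i(\theta_X)^2\ge c_1uh^2-a\varepsilon^2.\qquad(2)$$

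For $k\ge1$, lemma 1 now gives $h^2\le CkH/u$. The inequality $r_i(\theta_j)\le r_i(\theta_X)+h$ then gives (ii).

By lemma 1 and the Cauchy–Schwarz inequality, the foreign residuals under $\theta_X$ sum to at most $2k\sqrt H$. Bounding the native part of $e(X)$ by (2), and the foreign part by the Lipschitz property, we get
$$e(X)\le2a\varepsilon^2-c_1uh^2+4hk\sqrt H+kh^2 .$$
Under the hypothesis of (iii), $k\le k^2\le c_0^2u\le c_1u/2$ for small $c_0$. Also $4hk\sqrt H\le c_1uh^2/4+16k^2H/(c_1u)$. Therefore
$$e(X)+\frac{c_1}4uh^2\le\frac{2H}5+\frac{16c_0^2}{c_1}H\le\frac H2$$
for small $c_0$. $\square$

Proof of theorem 1: We may assume that $\mathcal E$ is below a small constant, since otherwise the claim is trivial. Put $H_s=5s\varepsilon^2$, and let $M(s)$ be the number of points in clusters of $\Pi(H_s)$ of size less than $s$. We bound $M(s)$ for $s=s_0,2s_0,4s_0,\dots$, where $s_0=2C_0b$.

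*Small clusters.* Let $X\in\Pi(H_{s_0})$ have size less than $s_0$. If $k=0$, then $e(X)\le H_{s_0}/5$, so there are at most $K$ such clusters.

If $k\ge1$, then $X$ contains a group that is not $t$-firm, where $t=\sqrt{3H_{s_0}/\gamma}$. This is clear if one of its groups has mixed labels. Otherwise its foreign points form at least $\gamma k$ groups, and by lemma 1 one of them has total squared residual at most $t^2$ under $\theta_X$. Thus

$$M(s_0)\le s_0\bigl(K+w(C\varepsilon\sqrt b)\bigr).\qquad(3)$$

*Intermediate clusters.* Let $2s_0\le s\le n$ and $H=H_s$. The clusters of $\Pi(H)$ of size less than $s/2$ hold at most $M(s/2)$ points, because $\Pi(H_{s/2})$ refines $\Pi(H)$.

Now consider clusters with sizes in $[s/2,s)$. They satisfy the hypotheses of lemma 2, since $nH^{\alpha/2}=\eta(5s)^{\alpha/2}$ and $\eta$ is small. Their values of $u$ are within a constant factor of $U=s(s/n)^{2/\alpha}$. By (iii) and (1), all but $K$ of them have
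$$k\ge v_0:=\max(1,c\sqrt U).$$

Fix a label $j$ and a number $v\ge v_0$. By (ii), each such cluster with label $j$ and $k\in[v,2v)$ has at least $v/2$ foreign points with $r_i(\theta_j)\le C(\sqrt{vH/U}+\sqrt H)$. The clusters are disjoint. Applying (A2) at $\theta=\theta_j$ to the other labels, their number is at most
$$\frac Cv\Bigl(b+nH^{\alpha/2}+n(vH/U)^{\alpha/2}\Bigr)\le\frac Cv\Bigl(b+\eta s^{\alpha/2}+\eta v^{\alpha/2}\frac ns\Bigr).$$
Sum over $j$ and over $v=v_0,2v_0,\dots$, and multiply by $s$. These clusters hold at most
$$C\Bigl(\frac{bs+\eta s^{1+\alpha/2}}{v_0}+\eta n\Bigr)$$
points. Since $s^{1+\alpha/2}=nU^{\alpha/2}\le Cnv_0$ and $s=n^{1-\beta}U^\beta\le Cn^{1-\beta}v_0$, we obtain

$$M(s)\le M(s/2)+Ks+Cn(\eta+bn^{-\beta}).\qquad(4)$$

*Large clusters.* Let $s_1$ be the first term of the sequence that is at least $C_1n(\eta+b/\sqrt n)^{2\beta}$, where $C_1$ is a large constant. Then $s_1\le Cn\mathcal E\le n$, and (3) and (4) give $M(s_1)\le Cn\mathcal E$.

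Put $H=5n\varepsilon^2$. The clusters of $\Pi(H)$ of size less than $s_1$ hold at most $M(s_1)$ points. For a cluster of size $a\ge s_1$,
$$a\ge\sqrt u=\sqrt n\,(a/n)^{1/(2\beta)}\ge C_1^{1/(2\beta)}(\eta\sqrt n+b),$$
while $nH^{\alpha/2}\le3\eta\sqrt n$. For large $C_1$, lemma 2 applies, and (i) gives $k\le c_0\sqrt u\le C\sqrt n$. By (iii) and (1), there is at most one such cluster for each label.

Hence all but $Cn\mathcal E$ points lie in the large cluster of their own label. Every label has one, containing at least $\gamma n/2$ of its points, and we call it a *giant*. The giants are the $K$ largest clusters. Each has $u\ge cn$, so (iii) gives $h\le C\varepsilon$. This proves the second claim.

Finally, continue the run, and suppose that no two giants have merged so far. The union of a giant with any non-giant has $f\le n\varepsilon^2+Cn\mathcal E$, as we see by fitting the giant's true parameter. The same bound holds for each giant alone. In contrast, any $\theta$ is at distance at least $\gamma$ from one of any two true parameters. By (A2), with $t$ a small constant, the union of two giants has $f\ge cn$. Since $\varepsilon$ and $\mathcal E$ are small, two giants cannot merge while a non-giant remains. They therefore lie in distinct clusters of the $K$-cluster partition. $\square$

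### 3.2. Flat-Link

The criterion places no restriction on how the flats meet. They may be parallel, concurrent, or intersect in dimension $m-1$.

**Theorem 2** *For every flat mixture and all $n\ge3$, nearest-first flat-link has expected error at most*
$$C\left[(n\sigma\log^2n)^{2/3}+n^{-1/(m+2)}\log^2n\right].$$

We first record two facts that are also used later. Choose $R$ so that the supports of the $y_i$ lie in the ball of radius $R-1$ about the origin. Let $\Theta$ consist of the $m$-flats meeting the ball of radius $R$, with
$$\delta(F,G)=\sup_{|x|\le2R}|\operatorname{dist}(x,F)-\operatorname{dist}(x,G)|.$$

**(S)** *The set $\{y\in F_j:|y|\le2R,\ \operatorname{dist}(y,G)\le t\}$ lies in a slab of $F_j$ of width $Ct/\delta(G,F_j)$.*

To see this, let $s$ be the maximum of $\operatorname{dist}(y,G)$ over $y\in F_j$ with $|y|\le2R$. If $s$ is small, $G$ is the graph over $F_j$ of an affine map with coefficients $O(s)$. So $\delta(G,F_j)\le Cs$, and this is trivial when $s$ is not small. One coordinate of the displacement of $y$ from $G$, in a suitable direction, is an affine function that attains $s$ and is bounded in absolute value by $\operatorname{dist}(y,G)$. If $t<s/2$ and the set is nonempty, this function has gradient at least $s/(8R)$, which gives the slab. If $t\ge s/2$, the whole ball fits in such a slab.

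**(V)** *For a fixed class of sets of finite VC dimension, with probability at least $1-1/n$, every set of probability $p$ in the class contains at most $2np+C\log n$ of $n$ independent sample points.*

This follows from the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). We apply it, label by label, to slabs and to intersections of slabs with balls.

Proof of theorem 2: We may assume that $n$ is large and $n\sigma\log^2n\le1$. Put
$$\varepsilon=\sigma\bigl(\sqrt d+2\sqrt{\log n}\bigr).\qquad(5)$$
With probability $1-O(1/n)$, (V) holds, every label has at least $cn$ points, and $|x_i-y_i|\le\varepsilon$ for all $i$. We work on this event. Best-fit flats pass through centroids, so they belong to $\Theta$. Then (A1) and (A3) hold for a small fixed $\gamma$, and (S) and (V) give (A2) with $\alpha=1$ and $b=C\log n$.

It remains to count the groups that are not $t$-firm, for $t=C\sigma\log n$. Put $\rho=n^{-1/(m+1)}$. Apart from the leftover singletons, there are three kinds.

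1. *Groups of diameter greater than $\rho$.* The data are covered by $C\rho^{-m}$ cubes of diameter $\rho$. When the first such group is selected, each cube holds at most $m$ remaining singletons. So there are at most $C\rho^{-m}$ of these groups.

2. *Groups of diameter at most $\rho$ with mixed labels.* Each has a point whose $y_i$ is within $3\rho$ of another true flat. By (S), their expected number is at most $Cn\rho$.

3. *The remaining groups that are not $t$-firm.* By (S), their points $y_i$ lie in a slab of width $Ct$, and they have diameter at most $3\rho$. A simplex of width $W$ in $\mathbb R^m$ has an altitude of at most $mW$. So one of these points lies within $Ct$ of the affine hull of the others. For a given $(m+1)$-tuple, this has probability at most $C\rho^{m(m-1)}\rho^{m-1}t$. The expected number is at most $Cn^{m+1}\rho^{m^2-1}t=Cn^2t$.

Thus $w(t)$, restricted to our event, has expectation at most $C(n^2\sigma\log n+n^{m/(m+1)})$. Substituting into theorem 1, with $\beta=1/3$, gives the stated bound. $\square$

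### 3.3. Regression Curves

The criterion also covers curved components. Fix $K$ distinct polynomials $p_j$ of degree at most $q\ge1$, and positive mixing weights. Let the data be $(s_i,\,p_{z_i}(s_i)+\sigma\zeta_i)$, where $s_i$ has a bounded density on $[0,1]$ given its label, and $\zeta_i\sim N(0,1)$. Let $r_i(p)$ be the absolute vertical residual from a polynomial $p$ of degree at most $q$. The nearest-first rule now forms groups of $q+1$ points.

**Theorem 3** *In this model, the expected error of the nearest-first greedy algorithm tends to zero if $n\to\infty$ and $n\sigma^{1/q}\log^2n\to0$.*

Proof: Use the supremum metric on $[0,1]$ and $\varepsilon=C\sigma\sqrt{\log n}$. The Remez inequality implies that $\sup_{[0,1]}|p|\le(4/|J|)^q\sup_J|p|$ for measurable $J\subset[0,1]$ (Borwein & Erdélyi, 1995, section 5.1). Sublevel sets of $|p|$ are unions of at most $q+1$ intervals. So (V) gives (A2) with $\alpha=1/q$ and $b=C\log n$, and (A1) and (A3) hold as before.

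Put $\rho=n^{-1/2}$ and $t=C\sigma\log n$. At most $C/\rho$ groups have diameter greater than $\rho$. A smaller group with mixed labels has a point at which two true polynomials differ by at most $C\rho$, so the expected number of these is at most $Cn\rho^{1/q}$. By Lagrange interpolation, a full group with one label that is not $t$-firm has two abscissas within $Ct^{1/q}$ of each other. The expected number of such pairs is at most $Cn^2t^{1/q}$. Every term of $\mathcal E$ therefore tends to zero in probability. $\square$

### 3.4. Line-Link in the Plane

Once the noise exceeds the spacing between points, a nearest-neighbor pair can point in any direction. Two pairs on different lines can then point at each other, and line-link merges them however far apart they are.

**Theorem 4** *Consider a flat mixture with $m=1$ and $d=2$, in which two of the densities are bounded below on segments. For every $\kappa\in(0,1]$, there are $c,\sigma_0>0$ such that nearest-first line-link has expected error at least $c$ whenever $n$ is large enough and $\kappa/n\le\sigma\le\sigma_0$.*

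Proof: Call the two components 1 and 2. Choose closed segments $J_1\subset F_1\setminus F_2$ and $J_2\subset F_2\setminus F_1$ on which their densities are bounded below. Any line passing sufficiently close to both segments makes an angle bounded away from zero with $F_1$ and $F_2$. We call lines with such an angle bound *transversal*. Put
$$\lambda=\tfrac1{10}\sqrt{\kappa\sigma/n}\le\sigma/10,\qquad \varphi=\xi/\sqrt n,\qquad H=\lambda^2\varphi^2,$$
where $\xi$ is a small constant to be chosen. We take $\sigma_0\le\xi^2$, so that $\lambda\le\varphi$. The constants below may depend on $\kappa$, but not on $\xi$.

*Special pairs.* For $j=1,2$, pack the rectangle $J_j\times[-\sigma,\sigma]$ with disjoint squares of side $10\lambda$. Their number is of order $\sigma/\lambda^2$, and so of order $n$. The data density is at most $C/\sigma$ everywhere, and the density of component $j$ is at least $c/\sigma$ on its rectangle.

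A square holds a *special pair of type $j$* if it contains exactly two data points, both have label $j$, their distance is in $[\lambda/2,\lambda]$, and their midpoint is within $\lambda$ of the center. Each square does so with probability at least $c$. Moving one data point changes the count by at most two. By the bounded differences inequality, there are at least $cn$ special pairs of each type with probability tending to one.

The points of a special pair are mutual nearest neighbors, so they form a group. Rotating the pair about its midpoint keeps it special and changes no group. Condition on everything except the directions of the special pairs. These directions are then independent, with densities between $c$ and $C$. Counting squares by area also gives the following.

$(*)$ A strip of width $v\ge\varphi$ around a transversal line contains the midpoints of at most $Cnv$ special pairs.

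*Links.* Special pairs $A$ and $B$, of types 1 and 2, form a *link* if both make an angle at most $\varphi$ with the line joining their midpoints. This has conditional probability between $c\varphi^2$ and $C\varphi^2$, so the expected number of links is at least $c\xi^2n$. Every link has $D(A,B)\le H$. Call it *disturbed* if a third two-point group $E$ has $f(A\cup E)\le3H$ or $f(B\cup E)\le3H$.

We claim that all but at most one of the undisturbed links are merged by the algorithm. Suppose that $A$ merges with some $X\ne B$ while $B$ is still a cluster. This merge and all earlier ones cost at most $H$. If $X$ consists of $g$ groups, then $f(A\cup X)\le gH$. Under the best line for $A\cup X$, the squared residuals of $A$ total at most $H$, because those of $X$ total at least $f(X)$. Unless $X$ is the one leftover singleton, at least $g/2$ of its groups are pairs. One of them has squared residuals totaling at most $2H$, so the link is disturbed. The argument for $B$ is the same, and the claim follows.

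*Few links are disturbed.* Suppose that a line $G$ witnesses $f(A\cup E)\le3H$ for a link $(A,B)$. All four points of $A\cup E$ are within $2\lambda\varphi$ of $G$. So $G$ makes an angle $O(\varphi)$ with $A$, passes within $C\varphi$ of the midpoint of $B$, and is transversal.

Let $x_E$ be a point of $E$, let $\lambda_E$ be the length of $E$, and put
$$\omega_E=(1+|x_E|)(1+\lambda/\lambda_E).$$
The angle between $G$ and $E$ is at most $C\varphi\lambda/\lambda_E$. Hence the midpoint of $A$ is within $C\varphi\omega_E$ of the line through $E$. That line is transversal if $\varphi\omega_E$ is below a small constant. In that case $(*)$ leaves at most $Cn\varphi\omega_E$ choices of $A$ for a given $E$, and in the other case this bound is trivial.

The point $x_E$ is at distance at least $4\lambda$ from the midpoint of $A$. So the line through these two points makes an angle $O(\varphi)$ with $G$. It is therefore transversal and passes within $C\varphi$ of the midpoint of $B$. By $(*)$, there are at most $Cn\varphi$ choices of $B$ for given $E$ and $A$.

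These lists of choices depend only on $E$ and on the midpoints, and not on the directions of $A$ and $B$. Each listed $(A,B)$ is thus a link with conditional probability at most $C\varphi^2$. Disturbances of $B$ are counted in the same way. The expected number of disturbed links is at most
$$Cn^2\varphi^4\;\mathbb E\sum_E\omega_E .$$
Given $x_i$, its nearest neighbor is within distance $t$ with probability at most $Cnt^2/\sigma\le C(t/\lambda)^2$. The reciprocal of the nearest-neighbor distance therefore has conditional mean at most $C/\lambda$. It follows that $\mathbb E\sum_E\omega_E\le Cn$.

The expected number of undisturbed links is thus at least $(c\xi^2-C\xi^4)n$, which is a positive multiple of $n$ for small $\xi$. All but at most $K+1$ of them have been merged by the time $K$ clusters remain. They are disjoint, and each forces at least two misclassified points. $\square$

### 3.5. Practical Consequences

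First, accuracy is not monotone in the sample size. Fix a planar mixture as in theorem 4, and let $\sigma$ be small. With about $\sigma^{-1/2}$ points, the expected error of nearest-first line-link tends to zero with $\sigma$. With any number of points beyond $1/\sigma$, it exceeds a constant that does not depend on $\sigma$.

Second, the failure is caused by greedy merging, since exact maximization of the same likelihood succeeds. The optimal partition has total squared residual at most $\sigma^2\sum_i|\zeta_i|^2$. By (S) and (V), each of its $K$ flats passes within $t$ of at most $C(nt+\log n)$ foreign points $y_i$. Every other foreign point has $r_i+\sigma|\zeta_i|>t$, and the expected number of these is at most $Cn\sigma^2/t^2$. For any partition into at most $K$ clusters, the error is at most a constant times the fraction of foreign points, provided each label has at least $cn$ points. Taking $t=\sigma^{2/3}$ gives expected error $O(\sigma^{2/3}+n^{-1}\log n)$.

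Third, tie-breaking is part of the algorithm. If line-link pairs singletons in input order, a constant fraction of the pairs have mixed labels, however small the noise is.

## 4. Extending Line-Link

Theorem 4 calls for a change to the algorithm when the data are dense. We give two, both valid for every flat mixture.

### 4.1. Subsampled Flat-Link

Run nearest-first flat-link on the first $n'\le n$ points only. Stop at $\Pi(5n'\varepsilon^2)$, where $\varepsilon$ is given by (5) with $n'$ in place of $n$. Fit flats to the $K$ largest clusters, and assign each of the $n$ points to the nearest of these flats.

**Theorem 5** *Suppose that $n'\to\infty$ and $n'\sigma\log^2n'\to0$. Then subsampled flat-link has error $O_P(\sigma\sqrt{\log n'})$. If also $n\sigma\sqrt{\log n'}\to0$, it classifies every point correctly with probability tending to one.*

Proof: By the proof of theorem 2, the quantity $\mathcal E$ for the subsample tends to zero in probability. By theorem 1, the fitted flats are within $C\varepsilon$ of the true ones with probability tending to one. On this event, point $i$ can be misassigned only if $\sigma|\zeta_i|>1$, or if
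$$\operatorname{dist}(y_i,F_j)\le2\sigma|\zeta_i|+C\varepsilon\quad\text{for some }j\ne z_i .$$
By (S), the expected number of points meeting either condition is at most $Cn\varepsilon$. Both claims follow from Markov's inequality. $\square$

Since $n'$ may grow arbitrarily slowly, a suitable choice gives exact recovery whenever $n\to\infty$ and $n\sigma\to0$.

### 4.2. Capped Flat-Link

To agglomerate all of the data, we change the model. Suppose that each point may be explained either by its cluster's flat or by a uniform background, as in Banfield and Raftery (1993). Maximizing over this choice gives a capped loss, familiar from robust fitting (Torr & Zisserman, 2000):
$$f(A)=\min_{\theta\in\Theta}\sum_{i\in A}\min\{r_i(\theta)^2/\tau^2,\,1\}.$$
Here $\Theta$ and $R$ are as in section 3.2. *Capped flat-link* merges greedily under this cost. Like the method of Feng et al. (2014), it starts from grid cells. Its initial clusters are the nonempty cells of side $\lambda$ inside the ball of radius $R$, together with one cluster for any points outside.

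**Theorem 6** *Put $\lambda=\max\{\sigma^{2/5},(n^{-1}\log n)^{1/(m+1)}\}$ and $\tau=\lambda^2$, and suppose that $\lambda\le1/2$. For every flat mixture, capped flat-link has expected error at most $C\lambda\log(1/\lambda)$.*

Proof: Call point $i$ *noisy* if $\sigma|\zeta_i|\ge\tau$, and put
$$V_0=\sum_i\min\{\sigma^2|\zeta_i|^2/\tau^2,\,1\},$$
$$V_1=\sum_{\text{cells }Q}\ \sum_j\ \max_{\delta(\theta,F_j)\ge\gamma}\#\{i\in Q:\ i\text{ not noisy},\ z_i=j,\ r_i(\theta)<\tau\}.$$
There are at most $V_0$ noisy points. The other points lie in $C\lambda^{-m}$ cells. By (S), each count in $V_1$ involves points $y_i$ in the intersection of a slab of width $C\tau$ with a ball of radius $C\lambda$. So by (V), the sum $V=2V_0+V_1$ satisfies
$$\mathbb EV\le C\bigl(n\sigma^2/\tau^2+n\tau/\lambda+\lambda^{-m}\log n\bigr)\le Cn\lambda .$$

Define cluster labels, foreign points and $e(X)$ as in section 3.1, using the capped loss. Then (1) still holds. A native point contributes to $e(X)$ at most its term in $V_0$. A foreign point contributes at most one, and it contributes at most zero unless $r_i(\theta_X)<\tau$. Hence every partition into unions of cells satisfies
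$$\sum_Xe(X)\le V,\qquad \#\{\text{foreign points}\}\le\sum_Xf(X)+V.\qquad(6)$$

When $N>K$ clusters remain, two of the $K+1$ clusters with the smallest values of $e$ have the same label. By (1) and (6), the next merge costs at most $2V/(N-K)$. We sum these bounds as in the analysis of reverse greedy by Chrobak et al. (2006). There are at most $C\lambda^{-d}$ initial clusters, so the merges down to $K$ clusters cost at most $CV\log(1/\lambda)$ in total.

It remains to bound the initial cost. The cells whose non-noisy points share a label cost at most $V_0$ in total. In every other cell, each non-noisy point is within $C\lambda$ of a true flat other than its own. By (S), the expected number of such points is at most $Cn\lambda$. Each point costs at most one, so the expected initial cost is at most $Cn\lambda$.

By (6), the final partition has at most $Cn\lambda\log(1/\lambda)$ foreign points in expectation. This bounds the error as in section 3.5. $\square$

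## 5. Conclusion

Greedy likelihood agglomeration can provably separate intersecting clusters. With nearest-first ties, it recovers any fixed flat mixture when $n\to\infty$ and $n\sigma\log^2n\to0$. For planar lines under the conditions of theorem 4, it fails once $n\sigma$ is bounded below, although exact maximization of the same likelihood succeeds. Subsampling, or capping the residuals and starting from a grid, restores recovery for every vanishing noise level.

Two gaps remain. In the plane, our conditions for success and failure differ by a factor $\log^2n$. In higher dimensions we have proved only the sufficient condition, and the threshold may be larger.
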